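\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large The Computational Limits of Multidimensional Regression\\ with Interactive Fixed-Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1cm}

\begin{abstract}
This paper determines how well a regression coefficient can be estimated in polynomial time from a three-dimensional panel with $N$ cells and interactive fixed-effects of rank at most $r\le N^{1/6}$ and unrestricted strength. With unlimited computation the rate is $1/\sqrt N$. A polynomial-time estimator attains the rate $r/\sqrt N$, and under the hypergraphic planted clique conjecture no polynomial-time estimator improves on this by a power of $N$. Under the sharp form of the conjecture, even for $r=1$, no polynomial-time procedure has a root-$N$ standard error and a uniformly normal $t$-statistic. This barrier is tight. For bounded $r$, running time $N^{O(\ell)}$ reduces the bias to $O(\ell^{-1/2})$ standard errors, so every superpolynomial budget restores standard inference. The rate bounds allow for unknown weak dependence in the errors and for confounding of any functional form in the regressors.
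\end{abstract}

{\small\textbf{\textit{Keywords---}} Multidimensional panel data; weak factors; statistical-computational gap}

\section{Introduction}

Scanner data, trade flows and many other economic panels carry three indices. An unobserved shock in such data, a regional advertising campaign for example, can move regressors and outcomes by amounts that differ across products, stores and weeks. \citet{freeman2022} models these shocks with the regression
\begin{equation}\label{eq:intro}
Y_{ijt}=X_{ijt}'\beta^0+\A_{ijt}+\varepsilon_{ijt},
\end{equation}
where the array $\A$ has low multilinear rank and is freely correlated with $X$. Fitting a low-rank array directly is intractable in general. His weighted-within estimator avoids this by computing proxies for the fixed-effects from matrix sub-problems and then differencing. It is asymptotically normal at the parametric rate when the rank is known and bounded and the factors are strong.

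The principle behind that estimator is that inference on $\beta^0$ does not require solving the hard tensor problem, since the fixed-effects only have to be removed. This paper asks whether the principle survives when nothing is assumed about the strength of the factors. Under standard conjectures in average-case complexity it does not, and the loss can be quantified.

To see where the difficulty lies, take an $n\times n\times n$ panel with $N=n^3$ cells. Suppose that $X$ and $\A$ share a rank-one component of Frobenius norm $\lambda$. Ignoring it shifts least squares by about $\lambda^2/N$, which is one standard error when $\lambda=N^{1/4}$. Exhaustive search finds any component much larger than $N^{1/6}$, so what it misses is harmless. Known polynomial-time methods find components only from size $N^{1/4}$ upwards \citep{zhang2018}. The level at which a confounder starts to matter is thus the level at which it starts to be computable.

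This coincidence is not yet a lower bound. A jackknife or an analytical correction might remove the bias without ever locating its source. The total effect of many small components might also be estimable when no single one is. The lower bounds below exclude both possibilities.

The paper has two main results. The first concerns the rate of convergence when the rank $r\le\sqrt n$ may grow. A polynomial-time estimator has error $O_p(r/\sqrt N)$, and Theorem~\ref{thm:rate} shows that no polynomial-time estimator gains a power of $N$ over this, even with i.i.d.\ normal errors. Unlimited computation gives $O_p(1/\sqrt N)$ throughout the range. At $r=\sqrt n$ the two rates are $N^{-1/3}$ and $N^{-1/2}$.

The second result concerns inference when the rank is bounded. Theorem~\ref{thm:tstat} shows that no polynomial-time $t$-statistic with a root-$N$ standard error is asymptotically normal uniformly over rank-one fixed-effects, whatever loss of efficiency is accepted. Conversely, for any $\ell\to\infty$, however slowly, such a statistic can be computed in time $N^{O(\ell)}$. It needs only an upper bound on the rank, and under a mild condition it is equivalent to the infeasible estimator that observes the fixed-effects. The upper bounds are unconditional. Theorem~\ref{thm:rate} assumes the usual hypergraphic planted clique conjecture, and Theorem~\ref{thm:tstat} assumes its sharp form.

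For two-dimensional panels, \citet{bai2009} and \citet{moon2015} develop inference under strong factors, and \citet{freeman2026} study nonparametric two-way effects. \citet{zhu2019} obtains the parametric rate under weak factors, with i.i.d.\ normal errors and a factor structure in the regressor, and shows that robust confidence intervals lose efficiency. \citet{armstrong2022} allow general errors and construct bias-aware intervals. Their estimator has the parametric rate when the two dimensions are proportional, which fails for a flattened $n\times n^2$ array. The weights used below adapt theirs, which in turn follow \citet{javanmard2014}. In that literature the obstacle is a lack of information. Here the information is present, and the obstacle is computation.

Computational barriers are known for estimating a low-rank tensor or its clusters \citep{zhang2018,luo2022}. They have also been studied for linear forms of a tensor \citep{ma2024} and for linear functionals in sparse regression \citep{xie2026}. These results do not cover a slope for which the tensor is a nuisance parameter. The closest precedent for the reduction in this paper is \citet{nagda2025}, who show that planted clique hardness forces the mean of any efficient statistic to follow its low-degree part. Lemma~\ref{lem:transfer} is a version of their principle for a pair of confounded arrays. It is combined with moment matching in the manner of \citet{lepski1999}.

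On the algorithmic side, the trade-off between signal strength and running time in tensor principal component analysis is studied by \citet{raghavendra2017}, \citet{wein2019} and \citet{hastings2020}. \citet{kothari2025} remove the logarithmic losses for levels $\ell\le n^{\delta}$, with some $\delta>0$, and \citet{schmidhuber2026} do so for sparse parity problems. Removing them is essential here, since the question is decided by constant factors. Lemma~\ref{lem:matrix} gives a short proof for order three that covers every $\ell\le n$. The use of a relaxed tensor norm for estimation follows \citet{barak2016}. The passage from Gaussian to dependent sub-Gaussian noise by generic chaining follows \citet{diakonikolas2025}.

Section~\ref{sec:model} sets out the model; Section~\ref{sec:est} constructs the estimators; Section~\ref{sec:lower} gives the lower bounds; Section~\ref{sec:disc} discusses scope and implementation; and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

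\section{Model}\label{sec:model}

The data are arrays $Y,X_1,\dots,X_K\in\R^{n\times n\times n}$, with $K$ fixed and $N=n^3\to\infty$. They satisfy
\begin{equation}\label{eq:model}
Y=X\cdot\beta^0+\A+\varepsilon,\qquad X_k=\Gamma_k+\eta_k,
\end{equation}
where $X\cdot\beta=\sum_kX_k\beta_k$. The array $\Gamma_k$ is the systematic part of a regressor, and need not have low rank. The array $\eta_k$ is the idiosyncratic variation that identifies $\beta^0$. Write $\widehat\Omega_{kl}=\ip{\eta_k}{\eta_l}/N$. The benchmark is the infeasible estimator of \citet{freeman2022}, which removes the systematic parts of $Y$ and $X$ exactly:
\[
\widehat\beta^{or}=\beta^0+\widehat\Omega^{-1}\big(\ip{\eta_k}{\varepsilon}/N\big)_{k\le K}.
\]
The distribution of the data may change arbitrarily with $n$. The upper bounds hold along every such sequence, so they are uniform.

\subsection{Notation and preliminaries}

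Cells are indexed by $e=(i,j,t)$. The entrywise inner product is $\ip{\cdot}{\cdot}$, with norm $\|\cdot\|_F$, and $\|\cdot\|_\infty$ is the largest absolute entry. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. The flattenings $T_{(1)},T_{(2)},T_{(3)}$ are the $n\times n^2$ matrices with one index of $T$ along the rows. The statement $\rank T\le r$ means that all three have rank at most $r$. The arrays $G$ and $\widetilde G$ are independent with i.i.d.\ $\mathcal N(0,1)$ entries. The letter $C$ denotes constants that do not depend on $n$, $r$ or $\ell$, and wpa1 means with probability approaching one.

Let $\mathcal H_r(T)$ be obtained by projecting each dimension of $T$ on the leading $r$ left singular vectors of the corresponding flattening. Its squared error is at most the sum of the three squared matrix truncation errors. Hence, by the Eckart-Young theorem,
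\begin{equation}\label{eq:hosvd}
\|\mathcal H_r(T)-B\|_F\le(1+\sqrt3)\|T-B\|_F\quad\text{whenever }\rank B\le r .
\end{equation}

A random array $\xi$ is \emph{$\kappa$-sub-Gaussian} if $\E\exp\ip{T}{\xi}\le\exp(\kappa\|T\|_F^2/2)$ for all $T$. Talagrand's comparison theorem \citep[Sections 8.5 and 8.6]{vershynin2018} states that, for such $\xi$, any norm $\|\cdot\|_\circ\le\|\cdot\|_F$ and any $u>0$,
\begin{equation}\label{eq:tal}
P\big(\|\xi\|_\circ>C\sqrt\kappa\,(\E\|G\|_\circ+u)\big)\le2e^{-u^2}.
\end{equation}

Algorithms may be randomised and may use tuning constants that depend on the sample size. Arithmetic operations and normal draws have unit cost. Convex programs are written as if solved exactly. The ellipsoid method solves those below to any inverse polynomial accuracy, which is enough for every bound stated.

\section{Estimation}\label{sec:est}

Section~\ref{sec:deb} reduces estimation of $\beta^0$ to the choice of a norm. Section~\ref{sec:norms} supplies the norms, and Section~\ref{sec:inf} turns to inference.

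\subsection{Debiased estimator}\label{sec:deb}

Fix a constant $\kappa\ge1$.

\begin{assumption}[Fixed-effects]\label{as:fe}
$\rank\A\le r$, and wpa1 $\|\A\|_F^2\le\kappa N$ and $\|\Gamma_k\|_F^2\le\kappa N$ for each $k$.
\end{assumption}

\begin{assumption}[Idiosyncratic terms]\label{as:noise}
Each $\eta_k$ is $\kappa$-sub-Gaussian given $\Gamma=(\Gamma_1,\dots,\Gamma_K)$, and $\varepsilon$ is $\kappa$-sub-Gaussian given $(X,\Gamma,\A)$.
\end{assumption}

\begin{assumption}[Non-singularity]\label{as:ns}
The smallest eigenvalue of $\widehat\Omega$ is at least $1/\kappa$ wpa1.
\end{assumption}

Assumption~\ref{as:fe} puts no lower bound on any singular value, and $r$ is only an upper bound on the rank. Assumption~\ref{as:noise} imposes strict exogeneity. It holds for any linear transformation, of bounded operator norm, of independent centred variables that are uniformly sub-Gaussian. It therefore allows heteroskedasticity and correlation of unknown form in all three dimensions.

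Call a norm $\|\cdot\|_\circ$ \emph{admissible with width $\omega$} if $\|\cdot\|_\circ\le\|\cdot\|_F$, $\E\|G\|_\circ\le\omega$, and
\begin{equation}\label{eq:adm}
|\ip{T}{B}|\le\|T\|_\circ\|B\|_F\quad\text{for all $T$ and all $B$ with }\rank B\le2r .
\end{equation}
A small value of such a norm certifies that an array is nearly orthogonal to every possible error in the fixed-effects.

\begin{algo}\label{alg}
Take an admissible norm with width $\omega$, and constants $c_1,c_2$.
\begin{enumerate}[1.]
\item For each $k$, let $W_k$ minimise $\|W\|_F$ subject to
\[
\ip{W}{X_l}=N\,1\{l=k\}\ \text{ for all } l,\qquad\|W\|_\circ\le c_1\omega,\qquad\|W\|_\infty\le\log N .
\]
For an array $B$, define $b(B)=\big(\ip{W_k}{Y-B}/N\big)_{k\le K}$.
\item Start from $B_0=0$. Given $B_j$, let $\widetilde B_j$ be its Euclidean projection on
\[
\{B:\|Y-X\cdot b(B_j)-B\|_\circ\le c_2\omega\},
\]
and set $B_{j+1}=\mathcal H_r(\widetilde B_j)$. Let $\widehat\A$ be the iterate after $\lceil\log_2N\rceil$ rounds.
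\item Report $\widehat\beta=b(\widehat\A)$ and the standard errors $\widehat s_k=N^{-1}\big(\sum_eW_{k,e}^2\widehat\varepsilon_e^{\,2}\big)^{1/2}$, where $\widehat\varepsilon=Y-X\cdot\widehat\beta-\widehat\A$.
\end{enumerate}
If Step 1 is infeasible, report $\widehat\beta=0$ and $\widehat s_k=1$.
\end{algo}

\begin{theorem}[Expansion]\label{thm:exp}
Let Assumptions~\ref{as:fe}--\ref{as:ns} hold and let $\omega\log N=o(\sqrt N)$. Let $c_1,c_2$ be sufficiently large constants, depending only on $(\kappa,K)$. Then wpa1, for each $k$,
\[
\|\widehat\A-\A\|_F\le C\omega,\qquad
\left|\sqrt N(\widehat\beta_k-\beta_k^0)-\frac{\ip{W_k}{\varepsilon}}{\sqrt N}\right|\le\frac{C\omega^2}{\sqrt N}.
\]
Moreover $\ip{W_k}{\varepsilon}/\sqrt N=O_p(1)$.
\end{theorem}

The weights depend only on $X$, so no sample split is needed. The bias, measured in standard errors, is of order at most $\omega^2/\sqrt N$. What remains is to make $\omega$ small for a norm that can be computed.

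\subsection{Computable norms}\label{sec:norms}

The smallest norm satisfying \eqref{eq:adm} is the \emph{exact norm}, $\sup\{\ip{T}{B}:\rank B\le2r,\ \|B\|_F\le1\}$. It involves a non-convex search and serves only as the benchmark for unlimited computation.

The relaxation rests on the following observation. If $\rank B\le2r$, then $B_{(1)}=B_{(1)}(P_2\otimes P_3)$ for orthogonal projections $P_2,P_3$ of rank at most $2r$. It is enough to find a tractable convex set that contains all these Kronecker products.

Let $H_\ell$ have an orthonormal basis $(\mathbf e_\alpha)$ indexed by the vectors $\alpha\in\{0,1,2,\dots\}^n$ with sum $\ell$. For $s,t\le n$ define
\[
b_t:H_\ell\to H_{\ell+1},\quad b_t\mathbf e_\alpha=\sqrt{\alpha_t+1}\,\mathbf e_{\alpha+1_t},\qquad
J_{st}=\frac{b_s'b_t-1\{s=t\}I}{\ell},
\]
where $1_t$ is the $t$th unit vector. For an $n^2\times n^2$ matrix $S$, let $S^R$ be the rearrangement $S^R_{(j,l),(s,t)}=S_{(j,s),(l,t)}$. Let $\mathcal S_\ell$ be the set of symmetric $S$ such that
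\begin{equation}\label{eq:set}
0\preceq S\preceq I,\qquad\|S^R\|_*\le2r,\qquad S_{(j,s),(l,t)}=\ip{\Xi_{jl}}{J_{st}},
\end{equation}
for some block matrix $\Xi=(\Xi_{jl})_{j,l\le n}\succeq0$ on $\R^n\otimes H_\ell$ with $\tr\Xi\le4r^2$. The \emph{level-$\ell$ norm} is
\[
\|T\|_\circ=\max_{S\in\mathcal S_\ell}\|T_{(1)}S^{1/2}\|_F .
\]
Its square is the value of a semidefinite program of size $N^{O(\ell)}$. The second constraint in \eqref{eq:set} adapts the realignment criterion of \citet{chen2003}. The third adapts the symmetric extensions of \citet{doherty2004}, whose behaviour on random inputs at fixed level is studied by \citet{lancien2016}.

\begin{proposition}[Widths]\label{prop:width}
Let $1\le r\le\sqrt n$ and $1\le\ell\le n$.
\begin{enumerate}[(i).]
\item The exact norm is admissible with $\omega^2=Crn$.
\item The level-$\ell$ norm is admissible with $\omega^2=C\sqrt N\min\{r,\,r^2/\sqrt\ell\}$. With this norm, Algorithm~\ref{alg} runs in time $N^{O(\ell)}$, where the exponent does not depend on $r$.
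\end{enumerate}
\end{proposition}

Substituting these widths in Theorem~\ref{thm:exp} gives the rates.

\begin{corollary}[Convergence rates]\label{cor:rates}
Let Assumptions~\ref{as:fe}--\ref{as:ns} hold with $r\le\sqrt n$. With the exact norm, $\widehat\beta-\beta^0=O_p(1/\sqrt N)$. With the level-one norm, the running time is polynomial and $\widehat\beta-\beta^0=O_p(r/\sqrt N)$.
\end{corollary}

\subsection{Inference}\label{sec:inf}

\begin{assumption}[Heteroskedasticity]\label{as:het}
Given $(X,\Gamma,\A)$, the entries of $\varepsilon$ are independent with variances at least $1/\kappa$.
\end{assumption}

\begin{corollary}[Asymptotic distribution]\label{cor:inf}
Let the conditions of Theorem~\ref{thm:exp} hold.
\begin{enumerate}[(i).]
\item Under Assumption~\ref{as:het}, $\sqrt N\widehat s_k=O_p(1)$. Moreover, wpa1 the statistic $(\widehat\beta_k-\beta_k^0)/\widehat s_k$ is within $C\omega^2/\sqrt N$ of a variable that converges in distribution to $\mathcal N(0,1)$.
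\item Suppose that $\omega^2=o(\sqrt N)$, and that each $\Gamma_k$ is within Frobenius distance $o_p(\sqrt N)$ of an array of rank at most $N^{1/4}$. Then $\sqrt N(\widehat\beta-\widehat\beta^{or})=o_p(1)$.
\end{enumerate}
For bounded $r$, the level-$\ell$ norm has $\omega^2/\sqrt N=O(\ell^{-1/2})$. Any $\ell\to\infty$ therefore gives an asymptotically normal $t$-statistic in (i), and meets the width condition in (ii).
\end{corollary}

The condition on $\Gamma_k$ involves no smoothness. It holds if $\Gamma_{k,ijt}=g(\alpha_i,\delta_j,\gamma_t)$ for three independent i.i.d.\ sequences and a fixed square-integrable $g$, because finite sums of products are dense in $L^2$ of a product measure. Part (ii) allows correlated errors, so any central limit theorem for $\widehat\beta^{or}$ carries over to $\widehat\beta$.

\section{Computational lower bounds}\label{sec:lower}

The lower bounds hold in a small submodel with $K=1$. In it, $|\beta^0|\le1$, and $\A$ and $\Gamma$ are non-random sums of at most $r$ outer products, with squared Frobenius norm at most $N$. The $2N$ entries of $\eta$ and $\varepsilon$ are independent. Two versions are used.
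\begin{itemize}
\item In $\mathcal G(r)$, the arrays $\eta$ and $\varepsilon$ each have i.i.d.\ centred normal entries with variance in $[1,2]$.
\item In $\mathcal P(r)$, each entry is a standard normal variable conditioned on an interval $[-u,u]$, where $u\in[2,\infty]$ may differ between entries.
\end{itemize}
Both satisfy Assumptions~\ref{as:fe}--\ref{as:het} with $\kappa=2$. Let $P_0$, with expectation $\E_0$, be the design in which $X$ and $Y$ are independent standard normal arrays. The score for the slope at $P_0$ is
\[
Z=\ip{X}{Y}/\sqrt N .
\]

In the hypergraphic planted clique problem $\mathrm{HPC}(m,k)$, a 3-uniform hypergraph on $m$ vertices is observed. Under the null, each triple is an edge independently with probability $1/2$. Under the alternative, all triples within a uniformly chosen set of $k$ vertices are also made edges. A sequence of tests \emph{solves} the problem if both error probabilities tend to zero.

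\begin{assumption}[Hardness conjectures]\label{as:hpc}
No polynomial-time sequence of tests solves $\mathrm{HPC}(m,k)$ when
\begin{enumerate}[(i).]
\item $k=\lceil m^{1/2-\delta}\rceil$ for a fixed $\delta\in(0,1/2)$;
\item $k=o(\sqrt m)$.
\end{enumerate}
\end{assumption}

Both statements are unproved. The first is the usual assumption in tensor statistics \citep{zhang2018,luo2022}. The second is stronger, and is the form that \citet{brennan2020} conjecture for a partitioned variant of the problem.

\subsection{Convergence rate}

\begin{theorem}[Optimal polynomial-time rate]\label{thm:rate}
Let Assumption~\ref{as:hpc}.(i) hold, let $1\le r=r_n\le\sqrt n$, and let $\epsilon>0$. Every polynomial-time estimator satisfies
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal G(r)}P\Big(|\widehat\beta-\beta^0|>rN^{-1/2-\epsilon}\Big)\ge\frac13 .
\]
\end{theorem}

Together with Corollary~\ref{cor:rates}, this determines the polynomial-time rate up to a factor $N^{o(1)}$. Whenever $r$ grows like a power of $N$ in this range, the parametric rate is attainable but is not attainable in polynomial time.

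\subsection{Normal inference}

\begin{theorem}[No polynomial-time $t$-statistic]\label{thm:tstat}
Under Assumption~\ref{as:hpc}.(ii), there is no polynomial-time pair $(\widehat\beta,\widehat s)$, with $\widehat s>0$, such that $\sqrt N\widehat s=O_p(1)$ under $P_0$ and
\begin{equation}\label{eq:unif}
\Delta_n:=\sup_{P\in\mathcal P(1)}\ \sup_{z\in\R}\left|P\Big(\frac{\widehat\beta-\beta^0}{\widehat s}\le z\Big)-\Phi(z)\right|\longrightarrow0 .
\end{equation}
\end{theorem}

The standard error may be random and may exceed that of $\widehat\beta^{or}$ by any constant factor. By Corollary~\ref{cor:inf}, the theorem becomes false if polynomial time is replaced by time $N^{g(N)}$ for any $g(N)\to\infty$.

\subsection{The reduction}\label{sec:red}

Both theorems come from one fact. To a polynomial-time statistic, reversing the sign of a faint confounder is indistinguishable from a small change in the slope.

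Fix an integer $q\ge3$. Let $\zeta$ take finitely many values in $[-1,1]$, with
\begin{equation}\label{eq:zeta}
\mu:=\E\zeta>0,\qquad\E\zeta^j=0\quad\text{for odd $j$ with }3\le j<q .
\end{equation}
To construct it, choose distinct $t_1,\dots,t_q\in(0,1]$ and solve the Vandermonde system $\sum_iw_it_i^{2j-1}=1\{j=1\}$, $j=1,\dots,q$. Then set $\zeta=\operatorname{sign}(w_i)t_i$ with probability proportional to $|w_i|$. Let $\tilde\zeta$ be an independent copy.

A \emph{box} with sides $\mathbf k=(k_1,k_2,k_3)$ is a set of cells $\mathcal C=\mathcal C_1\times\mathcal C_2\times\mathcal C_3$ with $|\mathcal C_i|=k_i$. Let $B$ be the indicator of a uniformly chosen such box, multiplied entrywise by the outer product of three independent uniform sign vectors. Then $B$ is itself an outer product. For small $a>0$, let $Q_\pm$ denote expectation under
\[
X=a\zeta B+\eta,\qquad Y=\pm a\tilde\zeta B+\varepsilon .
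\]
Here the noise entries are independent standard normals, conditioned on $[-1/(8a),1/(8a)]$ in the cells of the box. For a statistic $\psi(X,Y)$, define
\begin{equation}\label{eq:disc}
x=\frac{\mu^2a^2k_1k_2k_3}{\sqrt N},\qquad
\mathcal D(\psi,\mathbf k)=Q_+\psi-Q_-\psi-2x\,\E_0[\psi Z].
\end{equation}
The subtracted term is the first-order effect on the mean of $\psi$ of moving the slope from $-x/\sqrt N$ to $x/\sqrt N$.

\begin{lemma}\label{lem:transfer}
Let $\psi$ be a polynomial-time statistic with $|\psi|\le1$. Let $a\to0$ and $\theta\ge N^{-C}$ satisfy $a^q/\theta\to0$. There is a polynomial-time test, with input $T\in\{\pm1\}^{n\times n\times n}$, that has the following properties for large $n$.
\begin{enumerate}[(i).]
\item If $T$ is uniform, it rejects with probability at most $C(a^q/\theta)^2+N^{-2}$, where $C$ depends on $q$.
\item Suppose that $T$ equals one on a box with sides $\mathbf k$ and is uniform elsewhere, where $\max_ik_i\le\sqrt n$ and $|\mathcal D(\psi,\mathbf k)|\ge\theta$. Then it rejects with probability at least $9^{-q}$.
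\end{enumerate}
\end{lemma}

A valid $t$-statistic responds to the slope but not to the confounder, so it has a large discrepancy $\mathcal D$. This gives Theorem~\ref{thm:tstat}. For Theorem~\ref{thm:rate}, the error $a^q$ is made so small that $r$ confounders can be exchanged for slope increments, one at a time.

\section{Discussion and Implementation}\label{sec:disc}

\subsection{The trade-off between time and bias}

For bounded rank, time $N^{O(\ell)}$ buys a bias of order $\ell^{-1/2}$. The next result, which needs no conjecture, shows that polynomials of degree $2\ell$ cannot do better.

\begin{proposition}\label{prop:ld}
Let $\psi(X,Y)$ be a polynomial of degree at most $2\ell$ with $\E_0\psi^2\le1$ and $\E_0[\psi Z]=\gamma>0$. Then some design in $\mathcal G(1)$ with $\beta^0=0$ has
\[
|\E\psi|\ge\frac\gamma4\min\Big\{\frac\gamma8,\frac1{2\sqrt\ell}\Big\}.
\]
\end{proposition}

Degree is commonly used as a proxy for the logarithm of running time \citep{kunisky2019}. The proposition is therefore evidence that the exponent $1/2$ is optimal, though it is not a proof for general algorithms. The dependence on $r$ at levels $\ell>1$ is not claimed to be optimal.

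\subsection{Consequences for practice}

The lower bounds do not conflict with the normality results of \citet{freeman2022}, since strong factors exclude the designs used here. They show that some such restriction is unavoidable. Under Assumption~\ref{as:hpc}.(ii), no polynomial-time choice of proxies, bandwidths, sample splits or bias corrections makes the weighted-within $t$-statistic uniformly valid at the parametric rate.

Conservative inference remains available. Under the conditions of Corollary~\ref{cor:inf}.(i), with bounded $r$ and fixed $\ell$, the interval
\[
\widehat\beta_k\pm\big(z_{1-\alpha/2}+Cr^2/\sqrt\ell\big)\,\widehat s_k
\]
has asymptotic coverage at least $1-\alpha$ and is computed in polynomial time. It is a three-dimensional counterpart of the bias-aware interval of \citet{armstrong2022}. Its excess length can be made arbitrarily small by raising the degree of the polynomial running time.

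\subsection{Scope}

Padding with zeros extends Proposition~\ref{prop:width}, and with it the upper bounds, to panels whose three sides have the same order. Very unequal sides are not treated. Sub-Gaussian tails are stronger than the moment conditions in \citet{freeman2022}. The tuning constants require an upper bound on $\kappa$, and they have not been optimised. Even at level one the semidefinite programs are large, and no numerical performance is claimed.

\section{Conclusion}\label{sec:conc}

In a three-dimensional panel, the data contain enough information for standard inference on a slope, whatever the strength of the interactive fixed-effects. Under the hypergraphic planted clique conjectures, polynomial-time methods cannot extract all of it. Their best rate is $r/\sqrt N$ up to subpolynomial factors, and even a single factor rules out a uniformly normal root-$N$ $t$-statistic. For bounded rank, any superpolynomial amount of computation removes the obstruction.

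\appendix
\section{Appendix: Proofs}
\renewcommand{\thelemma}{A.\arabic{lemma}}\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\subsection{Proofs of main results}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exp}]
By \eqref{eq:adm}, $\|G\|_\circ$ is at least the Euclidean norm of one column of $G_{(1)}$, so $\omega\to\infty$. Apply \eqref{eq:tal} to $\|\cdot\|_\circ$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. This gives, wpa1,
\[
\|\varepsilon\|_\circ\le c_2\omega,\qquad\|\eta_k\|_\circ\le C\omega,\qquad\|\eta_k\|_F\le C\sqrt N,\qquad\|\eta_k\|_\infty\le C\sqrt{\log N}.
\]
In particular $\|X_k\|_F\le C\sqrt N$.

Let $H_{kl}=\ip{\eta_k}{X_l}/N$. Since $\ip{\eta_k}{\Gamma_l}=O_p(\sqrt N)$, it follows that $H=\widehat\Omega+o_p(1)$ and that $\|H^{-1}\|\le2\kappa$ wpa1. Hence, wpa1,
\[
W_k^0=\sum_l(H^{-1})_{kl}\,\eta_l
\]
is feasible in Step 1, with a factor of two to spare in both inequalities. So $\|W_k\|_F\le\|W_k^0\|_F\le C\sqrt N$. Because $W_k$ is a function of $X$, Assumption~\ref{as:noise} gives $\ip{W_k}{\varepsilon}=O_p(\sqrt N)$. In particular $|\ip{W_k}{\varepsilon}|\le\omega\sqrt N$ wpa1. Work on the intersection of these events.

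The linear constraints in Step 1 imply
\begin{equation}\label{eq:ident}
N\big(b_k(B)-\beta_k^0\big)=\ip{W_k}{\varepsilon}+\ip{W_k}{\A-B}.
\end{equation}
Put $d_j=\|B_j-\A\|_F$ and $V_j=X\cdot(\beta^0-b(B_j))$. As $\rank(B_j-\A)\le2r$, \eqref{eq:adm} and \eqref{eq:ident} give
\begin{equation}\label{eq:V}
\|V_j\|_F\le C\omega\big(1+d_j/\sqrt N\big).
\end{equation}
The convex set in Step 2 contains $\A+V_j$. So $U=\widetilde B_j-\A-V_j$ has $\|U\|_\circ\le2c_2\omega$, and the projection property gives $\ip{B_j-\widetilde B_j}{U}\ge0$. Therefore
\[
\|U\|_F^2\le\ip{U}{B_j-\A-V_j}\le2c_2\omega d_j+\|U\|_F\|V_j\|_F ,
\]
and so $\|U\|_F\le\sqrt{2c_2\omega d_j}+\|V_j\|_F$. By \eqref{eq:hosvd}, \eqref{eq:V} and $\omega=o(\sqrt N)$, for large $n$,
\[
d_{j+1}\le3\sqrt{2c_2\omega d_j}+6\|V_j\|_F\le d_j/2+C\omega .
\]
Since $d_0\le\sqrt{\kappa N}$, the final iterate has $\|\widehat\A-\A\|_F\le C\omega$. At $B=\widehat\A$, the last term of \eqref{eq:ident} is then at most $C\omega^2$ in absolute value.
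\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:width}]
(i). The unit-norm arrays of rank at most $2r$ have a $u$-net of size at most $(C/u)^{8r^3+6rn}$ for $0<u<1$ \citep{rauhut2017}. Dudley's inequality gives $\E\|G\|_\circ\le C\sqrt{r^3+rn}$, and $r^3\le rn$. The other two conditions are immediate.

(ii). Direct calculation on basis vectors gives
\begin{equation}\label{eq:ccr}
\sum_tb_t'b_t=(n+\ell)I,\qquad\sum_tb_tb_t'=(\ell+1)I .
\end{equation}
Thus $\sum_tJ_{tt}=I$, and $\tr S=\tr\Xi\le4r^2$ on $\mathcal S_\ell$.

For a unit vector $w\in\R^n$, let $z=z^{(\ell)}(w)\in H_\ell$ have coordinates $z_\alpha=\binom{\ell}{\alpha}^{1/2}\prod_tw_t^{\alpha_t}$. The numbers $z_\alpha^2$ are multinomial probabilities, so $\|z\|=1$ and $\|b_tz\|^2=1+\ell w_t^2$. For $\alpha$ with sum $\ell-1$,
\[
\sqrt{\alpha_t+1}\,z_{\alpha+1_t}=\sqrt\ell\,w_t\,z_\alpha^{(\ell-1)}(w).
\]
This gives $\ip{b_sz}{b_tz}=\ell w_sw_t$ for $s\ne t$. Hence $z'J_{st}z=w_sw_t$ for all $s,t$.

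Let $P_2,P_3$ be orthogonal projections of rank at most $2r$. Take
\[
\Xi=\sum_{v,w}\big(v\otimes z^{(\ell)}(w)\big)\big(v\otimes z^{(\ell)}(w)\big)',
\]
where $v$ and $w$ run over orthonormal bases of their ranges. This $\Xi$ has trace at most $4r^2$ and represents $S=P_2\otimes P_3$. Also $S^R=\operatorname{vec}(P_2)\operatorname{vec}(P_3)'$ has nuclear norm at most $2r$. So $P_2\otimes P_3\in\mathcal S_\ell$, and \eqref{eq:adm} follows from the Cauchy-Schwarz inequality. The constraint $S\preceq I$ gives $\|\cdot\|_\circ\le\|\cdot\|_F$.

For the width, write $[T,U]_S=\tr(T_{(1)}SU_{(1)}')$, which is a symmetric bilinear form. Then $\E[G,G]_S=n\tr S\le4r^2n$, and
\[
[G,G]_S-[\widetilde G,\widetilde G]_S=[G+\widetilde G,G-\widetilde G]_S .
\]
The arrays $(G\pm\widetilde G)/\sqrt2$ are independent and standard normal. Jensen's inequality therefore gives
\[
\E\|G\|_\circ^2\le4r^2n+2\,\E\max_{S\in\mathcal S_\ell}[\widetilde G,G]_S .
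\]
Let $G^i$ and $G_t$ be the $n\times n$ slices with the first and the third index fixed, respectively. Then
\[
[\widetilde G,G]_S=\Big\langle S^R,\sum_i\widetilde G^i\otimes G^i\Big\rangle
=\Big\langle\Xi,\sum_{s,t}\widetilde G_s'G_t\otimes J_{st}\Big\rangle .
\]
By Lemma~\ref{lem:matrix}, the expected maximum is at most $C\min\{r\sqrt N,\,r^2\sqrt{N/\ell}\}$. This also bounds $r^2n$, because $r\le\sqrt n$ and $\ell\le n$.

Finally, $\dim H_\ell\le n^\ell$. The algorithm solves $O(\log N)$ convex programs in $N$ variables, and their constraints are evaluated by semidefinite programs of size $N^{O(\ell)}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:inf}]
(i). Since $N=\ip{W_k}{X_k}\le C\sqrt N\|W_k\|_F$, the conditional variance $v^2$ of $\ip{W_k}{\varepsilon}/\sqrt N$ lies in $[1/C,C]$ wpa1. The errors have bounded fourth moments and $\|W_k\|_\infty\le\log N$. Lyapunov's theorem gives $\ip{W_k}{\varepsilon}/(v\sqrt N)\to_d\mathcal N(0,1)$, and Chebyshev's inequality gives $N^{-1}\sum_eW_{k,e}^2\varepsilon_e^2=v^2+o_p(1)$. By Theorem~\ref{thm:exp} and \eqref{eq:V}, $\|\widehat\varepsilon-\varepsilon\|_F\le C\omega$ wpa1. Hence
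\[
N^{-1}\sum_eW_{k,e}^2(\widehat\varepsilon_e-\varepsilon_e)^2\le C\omega^2(\log N)^2/N\to0 .
\]
So $N\widehat s_k^2=v^2+o_p(1)$, and the claim follows from Theorem~\ref{thm:exp}.

(ii). Let $U=W_k-W_k^0$. It is orthogonal to every $X_l$, and wpa1 it satisfies $\|U\|_\circ\le2c_1\omega$ and $\|U\|_F\le C\sqrt N$. From $\|W_k\|_F\le\|W_k^0\|_F$,
\[
\|U\|_F^2\le-2\ip{U}{W_k^0}=2\sum_l(H^{-1})_{kl}\ip{U}{\Gamma_l}.
\]
An array $T$ of rank at most $s$ is a sum of at most $s^2$ orthogonal outer products, so $|\ip{U}{T}|\le s\|U\|_\circ\|T\|_F$. The right side of the display is thus $O_p(N^{1/4}\omega\sqrt N)+o_p(N)=o_p(N)$. Assumption~\ref{as:noise} now gives $\ip{U}{\varepsilon}=o_p(\sqrt N)$. Since $H=\widehat\Omega+o_p(1)$,
\[
\ip{W_k^0}{\varepsilon}/\sqrt N=\sqrt N(\widehat\beta_k^{or}-\beta_k^0)+o_p(1).
\]
Theorem~\ref{thm:exp} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:transfer}]
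Constants in this proof may depend on $q$.

\emph{Step 1: symmetrisation.} Consider the group generated by permuting the indices of any dimension and by changing the sign of any slice, acting on $X$ and $Y$ together. It preserves $P_0$, $Q_\pm$ and $Z$. Replace $\psi$ by its average over this group and over its internal randomness. This leaves $\mathcal D$ unchanged, and $\psi$ remains the mean of a bounded variable that can be simulated in polynomial time. Now $Q_\pm\psi$ can be evaluated at any fixed box $\mathcal C$ with sides $\mathbf k$, with all signs positive.

\emph{Step 2: the test statistic.} For $|u|\le a$, let $f_u$ be the density, relative to $\mathcal N(0,1)$, of $u$ plus the truncated noise:
\[
f_u(y)=\frac{e^{uy-u^2/2}\,1\{|y-u|\le1/(8a)\}}{P\big(|\mathcal N(0,1)|\le1/(8a)\big)} .
\]
For small $a$, $f_u\le\sqrt2$, and $f_u$ differs from $e^{uy-u^2/2}$ by $O(e^{-1/(Ca^2)})$ in Gaussian $L^2$ norm. Let $\iota$ be an independent uniform sign, and put
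\[
g_e=f_{a\zeta}(X_e)\,f_{\iota a\tilde\zeta}(Y_e)-1 .
\]
Given $(\iota,\zeta,\tilde\zeta)$, the $g_e$ are independent under $P_0$, with $|g_e|\le1$, $\E_0g_e=0$ and $\E_0g_e^2\le4a^2$. For a set of cells $E$, write $g^E=\prod_{e\in E}g_e$ and $T^E=\prod_{e\in E}T_e$. Let $\mathsf D$ be the signed average $\mathsf D[\,\cdot\,]=2\,\E_{\iota,\zeta,\tilde\zeta}[\iota\,\cdot\,]$, and define
\[
F(T)=\mathsf D\,\E_0\Big[\psi\prod_e(1+T_eg_e)\Big]=\sum_EF_E\,T^E,\qquad F_E=\mathsf D\,\E_0[\psi g^E].
\]
The test is based on $R(T)=\sum_{|E|\ge q}F_ET^E$. Given $(\iota,\zeta,\tilde\zeta)$, the functions $g^E$ are orthogonal with norms at most $(2a)^{|E|}$. Bessel's and Minkowski's inequalities give
\begin{equation}\label{eq:bessel}
\Big(\sum_{|E|\ge q}F_E^2\Big)^{1/2}\le2(2a)^q .
\end{equation}

Each $1+T_eg_e$ is a density bounded by two, and can be sampled by rejection. So $F(T)$ is the mean of a bounded variable that can be simulated. The same holds for $F_E$, which is the mean of $F(T)T^E$ over uniform $T$. There are at most $N^q$ sets with $|E|<q$. Polynomially many simulations therefore give an estimate $\widehat R$ with $|\widehat R-R(T)|\le\theta/20$, except with probability $N^{-2}$. The test rejects if $|\widehat R|\ge\theta/10$. Part (i) follows from \eqref{eq:bessel} and Chebyshev's inequality.

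\emph{Step 3: the mean under the alternative.} Let $T$ equal one on $\mathcal C$ and be uniform elsewhere. The mean of $F(T)$ is then $Q_+\psi-Q_-\psi$. The mean of $F(T)-R(T)$ is $\sum_{E\subseteq\mathcal C,|E|<q}F_E$. By permutation invariance this equals
\begin{equation}\label{eq:low}
\sum_{1\le|E|<q}p_E\,\E_0\big[\psi\,\mathsf Dg^E\big],
\end{equation}
where $p_E$ is the probability that a uniform box with sides $\mathbf k$ contains $E$. Since $\psi(-X,-Y)=\psi(X,Y)$, the function $\mathsf Dg^E$ may be replaced by its even part.

Use the Hermite expansion $e^{uy-u^2/2}=\sum_iu^i\mathrm{He}_i(y)/i!$ in each cell. It writes $g^E$ as a sum of Hermite products of total degree less than $q$, each of positive degree in every cell of $E$, plus a remainder of $L^2$ norm at most $Ca^q$. Under $\mathsf D$, a product of degree $i$ in $X$ and $j$ in $Y$ acquires the factor
\[
2a^{i+j}\,\E\iota^{j+1}\,\E\zeta^i\,\E\zeta^j .
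\]
This vanishes unless $j$ is odd. In the even part $i$ must then be odd too, and \eqref{eq:zeta} leaves only $i=j=1$. Two kinds of term remain.

For $E=\{e,\tilde e\}$, the term is $2\mu^2a^2(X_eY_{\tilde e}+X_{\tilde e}Y_e)$. It changes sign when a slice containing $e$ but not $\tilde e$ does, so it is orthogonal to $\psi$. For $E=\{e\}$, the term is $2\mu^2a^2X_eY_e$, and $p_E=k_1k_2k_3/N$. These terms contribute $2x\,\E_0[\psi Z]$ to \eqref{eq:low}.

The remainder attached to $E$ depends only on the cells in $E$, and has mean zero in each of them separately. Remainders for different sets are therefore orthogonal. They contribute at most $Ca^q(\sum_{|E|<q}p_E^2)^{1/2}$. For two independent uniform boxes $\mathcal C$ and $\widetilde{\mathcal C}$,
\[
\sum_{|E|<q}p_E^2\le\E\big(1+|\mathcal C\cap\widetilde{\mathcal C}|\big)^q\le C .
\]
The last bound holds because the three counts $|\mathcal C_i\cap\widetilde{\mathcal C}_i|$ are independent, with $j$th factorial moments at most $(k_i^2/n)^j\le1$. In conclusion,
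\[
\E R(T)=\mathcal D(\psi,\mathbf k)+O(a^q),
\]
which is at least $\theta/2$ in absolute value for large $n$.

\emph{Step 4: anti-concentration.} Regard $R$ as a polynomial in the free signs $T_e$, $e\notin\mathcal C$. Write $R=R_0+R_1$, where $R_0$ collects the degrees below $q$. Since $F-R$ has degree below $q$, the polynomial $R_1$ is also the part of $F$ of degree at least $q$ in the free signs. Integrating $\psi$ over the cells of $\mathcal C$, against the densities $1+g_e$, leaves a function bounded by one. The argument for \eqref{eq:bessel} therefore gives $\E R_1^2\le4(2a)^{2q}=o(\theta^2)$.

By Step 3, $\E R_0^2\ge\theta^2/4$. Bonami's inequality for polynomials of degree at most $q-1$ in independent signs gives $\E R_0^4\le9^{q-1}(\E R_0^2)^2$ \citep[Chapter 9]{odonnell2014}. The Paley-Zygmund inequality now yields
\[
P(|R_0|\ge\theta/4)\ge\tfrac9{16}\,9^{1-q}>5\cdot9^{-q}.
\]
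So $P(|R|\ge\theta/5)\ge2\cdot9^{-q}$ for large $n$, which proves (ii).
\end{proof}

\noindent\textbf{From hypergraphs to arrays.} The next two proofs share the following construction. Take an instance of $\mathrm{HPC}(m,k)$ with $m^{1/4}\le k\le\sqrt m$, and an integer $L\to\infty$ with $L\le\log m$. Set $n=\lfloor m/(3L)\rfloor$ and form $L$ disjoint triples of blocks of $n$ vertices. Each triple gives an array $T$, with $T_{ijt}=1$ if the corresponding edge is present and $T_{ijt}=-1$ otherwise.

Under the null, the $L$ arrays are independent and uniform. Under the alternative, and given the clique, they are independent, and each equals one on a box and is uniform elsewhere. The sides of the boxes are hypergeometric with mean $(1+o(1))k/(3L)$. By Chebyshev's inequality and a union bound, wpa1 they all lie in $[k/(6L),k/L]$. In particular they are at most $\sqrt n$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
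Take $\epsilon<1/2$ without loss of generality. Suppose that, for all large $n$, the error of $\widehat\beta$ exceeds $rN^{-1/2-\epsilon}$ with probability at most $1/3$ throughout $\mathcal G(r)$. Then $r>N^{\epsilon/2}$ eventually. Otherwise, along a subsequence, $\widehat\beta$ would separate two designs with $\A=\Gamma=0$ whose slopes differ by $o(N^{-1/2})$, and whose total variation distance therefore vanishes.

Set $\delta=\epsilon/4$, $k=\lceil m^{1/2-\delta}\rceil$, $L=\lfloor\log m\rfloor$, $a=n^{-\delta}$ and $q=\lceil3/\delta\rceil$. Fix sides $\mathbf k$ with every $k_i\in[n^{1/2-2\delta},n^{1/2}]$. The bounds below are uniform in $\mathbf k$. For large $n$, the number $x$ in \eqref{eq:disc} satisfies
\begin{equation}\label{eq:x}
8N^{-\epsilon}<\mu^2n^{-8\delta}\le x\le\mu a^2 .
\end{equation}

\emph{Step 1: an additive family.} For $\vartheta=(\Gamma,\Lambda,h)$, let $\mathbb G_\vartheta$ be the law under which the pairs $(X_e,Y_e)$ are independent and bivariate normal, with means $(\Gamma_e,\Lambda_e)$, unit variances and correlation $h/\sqrt N$. Write $\mathbb G_\vartheta\psi$ for the mean of $\psi$ under this law.

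The sum of independent draws from $\mathbb G_{\vartheta_1}$ and $\mathbb G_{\vartheta_2}$ has a law that depends only on $\vartheta=\vartheta_1+\vartheta_2$. Call it $\mathbb M_\vartheta$. It is model \eqref{eq:model} with
\[
\beta^0=\frac h{2\sqrt N},\qquad\A=\Lambda-\beta^0\Gamma,\qquad\operatorname{var}\eta_e=2,\qquad\operatorname{var}\varepsilon_e=2\big(1-(\beta^0)^2\big).
\]

\emph{Step 2: two random walks.} Let $\nu_\pm$ be the law of the increment that equals
\[
\big(a\zeta B,\ \pm a\tilde\zeta B,\ 0\big)\qquad\text{or}\qquad\big(0,\ 0,\ \mp x\zeta/\mu\big),
\]
each with probability $1/2$. Let $\vartheta$ be a sum of $r$ such increments. Then $\Gamma$ and $\A$ are sums of at most $r$ outer products, with Frobenius norms at most $2ran^{3/4}\le\sqrt N$. Also $|h|\le r$. Thus $\mathbb M_\vartheta\in\mathcal G(r)$.

Let $\pi_j$ be the probability that $\widehat\beta<0$ under $\mathbb M_\vartheta$, when $\vartheta$ is the sum of $j$ independent increments from $\nu_+$ and $r-j$ from $\nu_-$. If all increments come from $\nu_\pm$, then $h$ has mean $\mp rx/2$ and standard deviation at most $\sqrt r\,x/\mu$. Since $r\to\infty$, \eqref{eq:x} shows that wpa1
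\[
\mp\beta^0\ge\frac{rx}{8\sqrt N}>rN^{-1/2-\epsilon}.
\]
Hence $\pi_r-\pi_0\ge1/3-o(1)\ge1/4$.

\emph{Step 3: isolating one increment.} Define a randomised statistic $\psi_{\mathbf k}(X,Y)$ as follows. Draw $j$ uniformly from $\{0,\dots,r-1\}$. Let $\vartheta_1$ be the sum of $j$ increments from $\nu_+$ and $r-1-j$ from $\nu_-$. Add a draw from $\mathbb G_{\vartheta_1}$ to $(X,Y)$, apply the estimator, and return $1\{\widehat\beta<0\}$. This takes polynomial time. By telescoping,
\begin{equation}\label{eq:hyb}
\E_{\vartheta\sim\nu_+}\mathbb G_\vartheta\psi_{\mathbf k}-\E_{\vartheta\sim\nu_-}\mathbb G_\vartheta\psi_{\mathbf k}=\frac{\pi_r-\pi_0}r\ge\frac1{4r}.
\end{equation}
Increments of the first type contribute $(Q_+\psi_{\mathbf k}-Q_-\psi_{\mathbf k})/2$ to the left side, up to a truncation error $O(Ne^{-1/(128a^2)})=O(a^q)$.

For the second type, Mehler's formula gives
\[
\frac{d\mathbb G_{(0,0,h)}}{dP_0}=\sum_{j\ge0}h^jZ_j,\qquad Z_j=N^{-j/2}\sum_{|\alpha|=j}\mathrm h_\alpha(X)\,\mathrm h_\alpha(Y),
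\]
where the $\mathrm h_\alpha$ are the orthonormal Hermite polynomials in $N$ variables. Here $Z_1=Z$ and $\E_0Z_j^2=N^{-j}\binom{N+j-1}j\le1$. Subtract the expansion at $h=x\zeta/\mu$ from that at $h=-x\zeta/\mu$, and average over $\zeta$. The even powers cancel, and the odd powers with $3\le j<q$ vanish by \eqref{eq:zeta}. As $x/\mu\le a^2$, these increments contribute $-x\,\E_0[\psi_{\mathbf k}Z]+O(a^q)$.

The left side of \eqref{eq:hyb} is therefore $\mathcal D(\psi_{\mathbf k},\mathbf k)/2+O(a^q)$. Since $a^q\le n^{-3}$,
\[
\mathcal D(\psi_{\mathbf k},\mathbf k)\ge\theta:=1/(3r).
\]

\emph{Step 4: detecting the clique.} For every $\mathbf k$ in the stated range, apply the test of Lemma~\ref{lem:transfer} for $\psi_{\mathbf k}$ to each of the $L$ arrays. Reject if any of these tests rejects. There are at most $Ln^{3/2}$ tests, and under the null each rejects with probability $O(n^{-5})$. Under the alternative, wpa1 the sides of every box lie in the stated range. On that event, all the tests accept with probability at most $(1-9^{-q})^L\to0$. This solves $\mathrm{HPC}(m,k)$ in polynomial time, contrary to Assumption~\ref{as:hpc}.(i).
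\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:tstat}]
Suppose that such a pair exists, and let $\psi=\tanh(\widehat\beta/\widehat s)$. The function $\tanh$ is odd and has total variation two. So \eqref{eq:unif} gives
\begin{equation}\label{eq:sim}
\big|\E\tanh\big((\widehat\beta-\beta^0)/\widehat s\big)\big|\le2\Delta_n\quad\text{on }\mathcal P(1).
\end{equation}

\emph{Step 1: $\psi$ is correlated with the score.} Choose $\bar s\ge1$ with $P_0(\sqrt N\widehat s\le\bar s)\ge0.9$ for large $n$. Fix $h\in(0,0.1)$. Let $P_h$ be the standard normal design with $\A=\Gamma=0$ and slope $h/\sqrt N$. Its likelihood ratio $\mathcal L_h$ satisfies $\E_0[\mathcal L_hZ]=h$ and $\E_0\mathcal L_h^2=(1-2h^2/N)^{-N/2}$. Thus
\[
\E_0(\mathcal L_h-1-hZ)^2\to e^{h^2}-1-h^2\le h^4 ,
\]
and eventually $P_h$ is within $0.1$ of $P_0$ in total variation. Together with \eqref{eq:sim} at $P_0$, the display gives
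\[
\E_h\psi\le h\,\E_0[\psi Z]+h^2+o(1).
\]
Next let $t_h=(\widehat\beta-h/\sqrt N)/\widehat s$, so that $\psi\ge\tanh t_h$. The event $\{|t_h|\le1,\ \sqrt N\widehat s\le\bar s\}$ eventually has $P_h$-probability at least $0.4$. On it, $\psi-\tanh t_h\ge h/(\bar s\cosh^22)$. By \eqref{eq:sim} at $P_h$,
\[
\E_h\psi\ge h/(36\bar s)-o(1).
\]
Compare the two bounds and take $h$ small. This shows that $\E_0[\psi Z]\ge\gamma:=1/(40\bar s)$ for large $n$.

\emph{Step 2: detecting the clique.} Take $q=3$ and $\zeta\equiv1$, which satisfies \eqref{eq:zeta}. Set
\[
k=\lceil\sqrt m/L\rceil,\qquad a=L^{-8},\qquad\theta=\gamma a^2(6L^2)^{-3}.
\]
Let $L\le\log m$ tend to infinity so slowly that $4\sup_{n'\ge\sqrt m}\Delta_{n'}\le\theta$ eventually.

Under the alternative, wpa1 all sides of all boxes are at least $\sqrt n/(6L^2)$, so that $\gamma x\ge\theta$. The laws $Q_\pm$ are mixtures of designs in $\mathcal P(1)$ with $\beta^0=0$. By \eqref{eq:sim},
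\[
\mathcal D(\psi,\mathbf k)\le4\Delta_n-2\gamma x\le-\theta .
\]
Also $a^3/\theta=O(L^{-2})$. Apply the test of Lemma~\ref{lem:transfer} to each of the $L$ arrays, and reject if any of them rejects. The error under the null is $O(L^{-3}+LN^{-2})$. The error under the alternative is at most $(1-9^{-3})^L+o(1)$. Since $k=o(\sqrt m)$, this contradicts Assumption~\ref{as:hpc}.(ii).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:ld}]
Let $B$ be $N^{-1/2}$ times the outer product of three independent uniform sign vectors, and let $\widetilde B$ be an independent copy. Put $y=\min\{\gamma/8,1/(2\sqrt\ell)\}$ and $\lambda^2=y\sqrt N/2$. Let $\mathcal L_\pm$ be the likelihood ratio, relative to $P_0$, of the mixture $(X,Y)=(\lambda B+G,\pm\lambda B+\widetilde G)$.

The Hermite components of $\mathcal L_+-\mathcal L_-$ of degree zero and of odd degree vanish. The component of degree two is $yZ$. For $2\le j\le\ell$, the component of degree $2j$ has squared norm
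\[
\frac{2\,\E\big(2\lambda^2\ip{B}{\widetilde B}\big)^{2j}}{(2j)!}
\le2y^{2j}\,\frac{((2j-1)!!)^3}{(2j)!}
\le2y^{2j}(2j-1)!!\le6y^4(2\ell y^2)^{j-2}.
\]
These squared norms sum to at most $12y^4$. Hence $\E_0[\psi(\mathcal L_+-\mathcal L_-)]\ge\gamma y-4y^2\ge\gamma y/2$. Some design in one of the two mixtures then has $|\E\psi|\ge\gamma y/4$.
\end{proof}

\subsection{Supplementary results}

The next proof uses the method of \citet{haagerup1999}, which compares moments with those of an ordinary Gaussian matrix, and the pairing inequality of \citet{buchholz2001}. It also uses the standard fact that a $p\times p$ standard normal matrix $F$ has $\E\|F\|^{2p}\le(Cp)^p$.

\begin{lemma}\label{lem:matrix}
Let $G_t,\widetilde G_t$, $t\le n$, be independent $n\times n$ matrices with i.i.d.\ $\mathcal N(0,1)$ entries. For $1\le\ell\le n$,
\[
\E\Big\|\sum_t\widetilde G_t\otimes G_t\Big\|\le C\sqrt N,\qquad
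\E\Big\|\sum_{s,t}\widetilde G_s'G_t\otimes J_{st}\Big\|\le C\sqrt{N/\ell}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:matrix}]
Let $\pi$ be a pairing of the positions $1,\dots,2p$. Call the earlier position of each pair an opener, and the later one a closer. Given conformable matrices $x_t^{(i)}$, let $x_\pi=\sum x_{t_1}^{(1)}\cdots x_{t_{2p}}^{(2p)}$, where the sum is over labels that agree within pairs. Then
\begin{equation}\label{eq:buch}
\|x_\pi\|\le\prod_{i\text{ opener}}\Big\|\sum_tx_t^{(i)}x_t^{(i)\prime}\Big\|^{1/2}\prod_{i\text{ closer}}\Big\|\sum_tx_t^{(i)\prime}x_t^{(i)}\Big\|^{1/2}.
\end{equation}
To see this, give each pair its own copy of $\R^n$. Then $x_\pi$ is a product with one factor per position. The factor is the block row $(x_1^{(i)},\dots,x_n^{(i)})$ for an opener and the corresponding block column for a closer, tensored with the identity on the copies of the other pairs open at that position.

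\emph{First bound.} Let $M=\sum_t\widetilde G_t\otimes G_t$, and let $\sigma^2$ be the larger of $\|\sum_t\widetilde G_t\widetilde G_t'\|$ and $\|\sum_t\widetilde G_t'\widetilde G_t\|$. Given the $\widetilde G_t$, Wick's formula writes the expectation of $\tr(MM')^p$ as $\sum_\pi w_\pi\tr x_\pi$. The letters of $x_\pi$ alternate between $\widetilde G_t$ and $\widetilde G_t'$. The weights $w_\pi$ are non-negative and sum to $\E\tr(G_1G_1')^p$. With $p=n$, \eqref{eq:buch} bounds this expectation by $n^2\sigma^{2n}(Cn)^n$. Hence $\E\|M\|\le C\sqrt n\,\E\sigma\le Cn^{3/2}$.

\emph{Second bound.} Put $a_t=b_t/\sqrt{\ell+1}$ and $c=(n+\ell)/(\ell+1)$. Then $1\le c\le\min\{n,2n/\ell\}$, and \eqref{eq:ccr} gives $\sum_ta_t'a_t=cI$ and $\sum_ta_ta_t'=I$. The matrix in the statement equals
\[
\frac{\ell+1}\ell\,M-\frac1\ell\Big(\sum_t\widetilde G_t'G_t\Big)\otimes I,\qquad\text{where now }M=\sum_{s,t}\widetilde G_s'G_t\otimes a_s'a_t .
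\]
Given the $\widetilde G_t$, the sum $\sum_t\widetilde G_t'G_t$ has the law of $(\sum_t\widetilde G_t'\widetilde G_t)^{1/2}G_1$. Its expected norm is therefore at most $Cn^{3/2}$. It remains to show that $\E\|M\|\le Cn\sqrt c$.

The expansion of $\tr(MM')^p$ has $4p$ positions, which carry the Gaussian word $\widetilde G'GG'\widetilde G\,\widetilde G'GG'\widetilde G\cdots$. Odd positions also carry $a_t'$, and even positions carry $a_t$. Positions $2i-1$ and $2i$ share a row index; call this a row link. Positions $2i$ and $2i+1$ share a column index, as do positions $4p$ and $1$; call these column links. Wick's formula gives
\[
\E\tr(MM')^p=\sum_\pi n^{u(\pi)+v(\pi)}\tr a_\pi .
\]
The sum is over pairings that match $G$ with $G$ and $\widetilde G$ with $\widetilde G$. Here $a_\pi$ is the sum $x_\pi$ for the letters $a_t',a_t$. The number $u(\pi)$ counts the cycles formed by $\pi$ and the row links, and $v(\pi)$ counts those formed by $\pi$ and the column links.

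In \eqref{eq:buch}, an even opener or an odd closer contributes the factor $1$. Call such a position cheap. Every other position contributes $\sqrt c$. Cheap positions can be counted in two ways.
\begin{itemize}
\item Take a column cycle that avoids the link $(4p,1)$. Its smallest position is an even opener and its largest is an odd closer. So there are at least $2(v-1)$ cheap positions.
\item A row link joins a $G$ to a $\widetilde G$, so its two ends are never paired together. In a row cycle, both ends of the first link are therefore openers, and both ends of the last link are closers. So there are at least $2u$ cheap positions.
\end{itemize}
Averaging the two counts gives at least $u+v-1$ cheap positions. Hence $\|a_\pi\|\le c^{2p+1/2}c^{-(u+v)/2}$.

Take $p=\lceil n/\sqrt c\rceil$, and let $F,\widetilde F$ be independent $p\times p$ standard normal matrices. Using Wick's formula in reverse,
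\begin{align*}
\E\tr(MM')^p&\le(\dim H_\ell)\,c^{2p+1/2}\sum_\pi p^{u(\pi)+v(\pi)}\\
&=(\dim H_\ell)\,c^{2p+1/2}\,\E\tr(\widetilde F'FF'\widetilde F)^p
\ \le\ (\dim H_\ell)\,p\sqrt c\,(Ccp)^{2p}.
\end{align*}
Finally, $p\ge\sqrt{n\ell/2}$ and $p\sqrt c\le2n$, while
\[
\log\dim H_\ell=\log\binom{n+\ell-1}{\ell}\le\ell\log(2en/\ell)\le C\sqrt{n\ell}.
\]
The $2p$th root of $(\dim H_\ell)\,p\sqrt c$ is therefore bounded, and $\E\|M\|\le Ccp\le Cn\sqrt c$.
\end{proof}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Armstrong et al.(2022)]{armstrong2022} Armstrong, T.~B., M.~Weidner, and A.~Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

\bibitem[Bai(2009)]{bai2009} Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77.

\bibitem[Barak and Moitra(2016)]{barak2016} Barak, B. and A.~Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{Proc.\ COLT}.

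\bibitem[Brennan and Bresler(2020)]{brennan2020} Brennan, M. and G.~Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

\bibitem[Buchholz(2001)]{buchholz2001} Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Mathematische Annalen} 319.

\bibitem[Chen and Wu(2003)]{chen2003} Chen, K. and L.-A.~Wu (2003). A matrix realignment method for recognizing entanglement. \emph{Quantum Information and Computation} 3.

\bibitem[Diakonikolas et al.(2025)]{diakonikolas2025} Diakonikolas, I., S.~B.~Hopkins, A.~Pensia, and S.~Tiegel (2025). SoS certifiability of subgaussian distributions and its algorithmic applications. \emph{Proc.\ STOC}.

\bibitem[Doherty et al.(2004)]{doherty2004} Doherty, A.~C., P.~A.~Parrilo, and F.~M.~Spedalieri (2004). Complete family of separability criteria. \emph{Physical Review A} 69.

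\bibitem[Freeman(2022)]{freeman2022} Freeman, H. (2022). Linear multidimensional regression with interactive fixed-effects. arXiv:2209.11691, revised version.

\bibitem[Freeman and Kristensen(2026)]{freeman2026} Freeman, H. and D.~Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

\bibitem[Haagerup and Thorbj{\o}rnsen(1999)]{haagerup1999} Haagerup, U. and S.~Thorbj{\o}rnsen (1999). Random matrices and K-theory for exact $C^*$-algebras. \emph{Documenta Mathematica} 4.

\bibitem[Hastings(2020)]{hastings2020} Hastings, M.~B. (2020). Classical and quantum algorithms for tensor principal component analysis. \emph{Quantum} 4.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014} Javanmard, A. and A.~Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15.

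\bibitem[Kothari and Xu(2025)]{kothari2025} Kothari, P.~K. and J.~Xu (2025). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.

\bibitem[Kunisky et al.(2019)]{kunisky2019} Kunisky, D., A.~S.~Wein, and A.~S.~Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Lancien(2016)]{lancien2016} Lancien, C. (2016). $k$-extendibility of high-dimensional bipartite quantum states. \emph{Random Matrices: Theory and Applications} 5.

\bibitem[Lepski et al.(1999)]{lepski1999} Lepski, O., A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

\bibitem[Luo and Zhang(2022)]{luo2022} Luo, Y. and A.~R.~Zhang (2022). Tensor clustering with planted structures: Statistical optimality and computational limits. \emph{Annals of Statistics} 50.

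\bibitem[Ma and Xia(2024)]{ma2024} Ma, W. and D.~Xia (2024). Statistical inference in tensor completion: Optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.

\bibitem[Moon and Weidner(2015)]{moon2015} Moon, H.~R. and M.~Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83.

\bibitem[Nagda and Raghavendra(2025)]{nagda2025} Nagda, A. and P.~Raghavendra (2025). On optimal distinguishers for planted clique. arXiv preprint.

\bibitem[O'Donnell(2014)]{odonnell2014} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Raghavendra et al.(2017)]{raghavendra2017} Raghavendra, P., S.~Rao, and T.~Schramm (2017). Strongly refuting random CSPs below the spectral threshold. \emph{Proc.\ STOC}.

\bibitem[Rauhut et al.(2017)]{rauhut2017} Rauhut, H., R.~Schneider, and \v Z.~Stojanac (2017). Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra and its Applications} 523.

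\bibitem[Schmidhuber and Hastings(2026)]{schmidhuber2026} Schmidhuber, A. and M.~B.~Hastings (2026). The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.

\bibitem[Vershynin(2018)]{vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wein et al.(2019)]{wein2019} Wein, A.~S., A.~El~Alaoui, and C.~Moore (2019). The Kikuchi hierarchy and tensor PCA. \emph{Proc.\ FOCS}.

\bibitem[Xie and Huang(2026)]{xie2026} Xie, J. and D.~Huang (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

\bibitem[Zhang and Xia(2018)]{zhang2018} Zhang, A. and D.~Xia (2018). Tensor SVD: Statistical and computational limits. \emph{IEEE Transactions on Information Theory} 64.

\bibitem[Zhu(2019)]{zhu2019} Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

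\end{thebibliography}
}

\end{document}
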